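\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\vspace{5pt}}

\title{Sharp Conditions for Log-Linear Functional Pruning\\ on Serially Dependent Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional pruning makes exact likelihood ratio tests for a change cheap enough to run online. Its guarantees come from a permutation identity of Sparre Andersen, and so need independent or exchangeable data, whereas monitored streams are usually serially dependent. We determine how much dependence pruning can tolerate. Suppose that the nonparametric procedure NP-FOCuS monitors the quantile of level $\theta_0$ of a stationary stream with $\beta$-mixing coefficients $\mathcal O(k^{-a})$. We prove that the number of candidate changepoints kept for each direction of change is asymptotic to $\log n$, exactly as for independent data, if $a>1$ when $\theta_0$ is rational, and if $a>4/3$ when $\theta_0$ is irrational. These exponents are sharp for every $\theta_0$: below them the expected number of candidates can be a power of $n$. For real-valued streams with $q$ moments and positive long-run variance the critical exponent is $2q/(q-2)$. The same exponent is critical for the $\mathcal O(\log^d n)$ bound in $d$ dimensions. The results extend Sparre Andersen's logarithmic law for the convex minorant from exchangeable to mixing sequences.
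\end{abstract}

\section{Introduction}

A generalised likelihood ratio test for a change compares all possible locations of that change. After $n$ observations there are $n$ of them, too many to revisit whenever a new observation arrives. Functional pruning discards the locations that can never again maximise the likelihood. It underlies the FOCuS algorithm for a change in mean \citep{focus}, its extensions to exponential families \citep{ward} and to multivariate data \citep{mdfocus}, and the nonparametric procedure NP-FOCuS \citep{npfocus}. The last of these turns a stream $y_t$ into binary streams $\ind(y_t\le p)$, one for each point $p$ of a grid, and prunes each of them. Unlike methods that scan a grid of locations \citep{moen}, these algorithms return the exact maximum over locations. In exchange, their time and memory requirements depend on the data.

The retained locations are vertices of the convex hull of the graph of the partial sums. For i.i.d.\ continuous data, the edge lengths of the lower boundary of this hull are distributed as the cycle lengths of a uniform random permutation \citep{andersen,apru}. Hence about $\log n$ locations survive. The $\mathcal O(\log^d n)$ bound of \citet{mdfocus} rests on a multivariate identity of the same kind \citep{kvz}. Both identities are proved by permuting the observations, and they give no information once the order of the observations matters.

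In applications it usually does matter. \citet{npfocus} run NP-FOCuS on an Ornstein--Uhlenbeck process and on telecommunications data, and single out time dependence as a direction for further work, but their complexity theorem is for independent data. \citet{fan} handle autoregressive noise by whitening, which restores independence when the model and its parameters are correct. For other streams, even a thresholded autoregression, we are aware only of worst-case bounds. These have order $n$ for real data and $n^{2/3}$ for binary data \citep{jarnik,rossellini}. The closest probabilistic results that we know concern the chance that a Markov walk with a spectral gap stays positive \citep{grama}. To count vertices one must control the walk on both sides of a point, and for all slopes at once.

We show that pruning remains log-linear under mixing conditions alone, with the same leading constant as under independence, and we find the mixing rates at which this stops being true. Table~\ref{tab} gives a summary. It shows that thresholding the data makes pruning more tolerant of dependence. It also shows that the tolerance depends on the arithmetic of the quantile level. At the median, the polynomial rates that give the central limit theorem are enough. At an irrational level they are not.

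\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Stream & Critical $a$ & Above it & Worst case below it\\
\midrule
Binary, rational mean & $1$ & $\sim\log n$ & a power of $n$\\
Binary, irrational mean & $4/3$ & $\sim\log n$ & $n^{2/3-a/2+o(1)}$\\
Bounded, real-valued & $2$ & $\sim\log n$ & $n^{1-a/2+o(1)}$\\
Bounded, $d$-variate & $2$ & $\mathcal O(\log^d n)$ & $n^{1-a/2+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Expected number of candidates when $\beta(k)=\mathcal O(k^{-a})$. The explicit exponents in the last column are for $a>1$. The last two rows assume a nonsingular long-run covariance.}
\label{tab}
\end{table}

Section~\ref{sec:geom} recalls the geometry of pruning and outlines the argument. Section~\ref{sec:main} states the complexity bounds, and Section~\ref{sec:sharp} proves that they are sharp. Section~\ref{sec:end} discusses what remains open. The upper bounds are proved in the Appendix.

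\section{A Geometric Representation for the Cost of Pruning}\label{sec:geom}

\subsection{Overview of Problem and Approach}

Let $(x_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$. Define the centred walk by $S_0=0$ and $S_t-S_{t-1}=x_t-E x_0$. For an integer interval $J=[u,v]$, the \emph{data of $J$} are $x_{u+1},\dots,x_v$, and $\osc(J)=\max_{s,t\in J}|S_t-S_s|$.

Suppose first that $d=1$. An \emph{edge over $J$} is a maximal interval on which the greatest convex minorant of $\{(t,S_t):t\in J\}$ is affine. An edge $e$ has length $|e|$ and slope $\lambda_e$. We will often use the fact that an edge over $J$ which lies in $J'\subset J$ is also an edge over $J'$. Let
\[
V_n=\text{the number of edges over }[0,n].
\]

NP-FOCuS applies its Bernoulli routine, Ber-FOCuS, to $x_t=\ind(y_t\le p)$, which has mean $\theta_0=P(y_0\le p)$. For any pre-change rate and any larger post-change rate, the log-likelihood of a change at $\tau$ depends on $\tau$ only through a negative multiple of $S_\tau-\lambda\tau$, for some $\lambda$. When ties are pruned and the pre-change rate is unknown, the locations stored for an increase are therefore the endpoints of the edges \citep{focus,npfocus}. A subset of them is stored when the rate is known, and decreases are treated by passing to $1-x_t$. The memory, and the cost of maximising the statistic, are proportional to the number of stored locations. Pruning itself has constant amortised cost. For general $d$ the corresponding quantity is \citep{mdfocus}
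\[
H_n=\text{the number of vertices of the convex hull of }\{(t,S_t):0\le t\le n\}.
\]

We measure dependence by $\beta(k)$, the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ and the product of their laws. Thresholding cannot increase it. Our basic condition is the usual one for a central limit theorem.

\begin{quote}
{\bf (M)} For some $q\in(2,\infty]$ and $a>q/(q-2)$, we have $\|x_0\|_q<\infty$ and $\beta(k)=\mathcal O(k^{-a})$. The matrix $\lim_n n^{-1}\mathrm{Cov}(S_n)$, which then exists, is nonsingular.
\end{quote}
Here $q/(q-2)=1$ if $q=\infty$. We define the effective exponent $b$ by
\[
1/b=1/a+1/q,
\]
so that $b=a$ for bounded data.

Our approach is to count edges by their length. An edge of length about $\ell$ over $[0,n]$ is also an edge over a window of length of order $\ell$. Such a window has a bounded number of edges that long, and its data determine their slopes. It remains to bound the chance that the walk outside the window stays above a given line. For independent increments, this chance summed over the positions of the window is bounded, whatever the slope. So each dyadic class of lengths contributes $\mathcal O(1)$ edges.

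The obstacle under dependence is that a fixed edge survives with probability as small as $\ell/n$. This is far less than the error in replacing the nearby observations by independent blocks. We therefore make the replacement separately at each distance scale, and restart the walk beyond the scale where it fails most severely. Each failure is charged either to the mixing rate or, with a small coefficient, to the quantity being estimated. The first charge is weighted by the number of edges that one atypical stretch of data can carry, and this number determines the critical exponent.

\subsection{Edges and Variance of a Binary Stream}

Two properties are special to binary data. The first limits the number of edges. Its first part is a localised form of the counting argument of \citet{jarnik}.

\begin{lemma}\label{lem:lattice}
Let $x_t\in\{0,1\}$ have mean $\theta_0$, and let $J$ have length at most $2m$.
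\begin{enumerate}
\item[(i)] For $y>0$, at most $1+4(m^2y)^{1/3}$ edges over $J$ have $|\lambda_e|\le y$.
\item[(ii)] If $\theta_0$ is rational with denominator $Q$, there are at most $1+2Q\osc(J)$ edges over $J$, and each edge with $\lambda_e\ne0$ has $1/|\lambda_e|\le Q|e|$.
\end{enumerate}
\end{lemma}

\pf The numbers $\theta_0+\lambda_e$ are distinct fractions with denominators $|e|$. Those with $|e|\le k$ are at least $k^{-2}$ apart, so at most $1+2yk^2$ of them have $|\lambda_e|\le y$. At most $2m/k$ edges are longer than $k$. Taking $k=(m/y)^{1/3}$ gives (i). In (ii), each rise $\lambda_e|e|$ is a multiple of $1/Q$, and at most one is zero. The absolute values of the rises sum to at most $2\osc(J)$. \done

The second property is that the variance condition in (M) is automatic.

\begin{lemma}\label{lem:var}
A stationary binary stream with mean $\theta_0\in(0,1)$ and $\beta(k)=\mathcal O(k^{-a})$, $a>1$, satisfies (M) with $q=\infty$.
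\end{lemma}

\pf We use the martingale decomposition of \citet{gordin}. As $\sum_k\beta(k)<\infty$, the series $g_t=\sum_{k\ge1}E(x_{t+k}-\theta_0\mid x_s,\,s\le t)$ converges in $L^1$. The variables $z_t=x_t-\theta_0+g_t-g_{t-1}$ are stationary ergodic martingale differences. Suppose that $ES_n^2=o(n)$. Then $E|\sum_{t=1}^nz_t|=o(\sqrt n)$. The inequality $yP(\sum_{t=1}^nz_t^2>y^2)\le3E|\sum_{t=1}^nz_t|$ of \citet{burkholder} shows that $n^{-1}\sum_{t=1}^nz_t^2\to0$ in probability. By the ergodic theorem $z_t=0$. Hence $\zeta_t=\exp(2\pi\mathrm i g_t)$ satisfies $\zeta_t=\exp(2\pi\mathrm i\theta_0)\zeta_{t-1}$. This gives $E\zeta_0=0$ and $|E\zeta_t\bar\zeta_0|=1$ for all $t$, which contradicts mixing. \done

\section{Computational Complexity under Serial Dependence}\label{sec:main}

\subsection{The NP-FOCuS Procedure}

Put $a_*(\theta_0)=1$ if $\theta_0$ is rational and $a_*(\theta_0)=4/3$ if it is irrational.

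\begin{theorem}\label{thm:binary}
Let $x_t\in\{0,1\}$ be stationary with mean $\theta_0\in(0,1)$ and $\beta(k)=\mathcal O(k^{-a})$. If $a>a_*(\theta_0)$, then
\begin{equation}\label{eq:law}
E\left|\frac{V_n}{\log n}-1\right|\longrightarrow0 .
\end{equation}
If $1<a\le4/3$, then $EV_n\le n^{2/3-a/2+o(1)}$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:limit}. For the full procedure it gives the following.

\begin{corollary}
Run NP-FOCuS, with unknown pre-change rates, at fixed points $p_1,\dots,p_M$. If $y_t$ is stationary with $\beta(k)=\mathcal O(k^{-a})$ for some $a>4/3$, and $0<P(y_0\le p_i)<1$ for each $i$, then the expected number of curves stored at time $n$ is $(2M+o(1))\log n$. If instead $y_t$ consists of stretches of $j$ fixed processes of this kind, joined at deterministic times, then this number is at most $(2jM+o(1))\log n$. In both cases $n$ observations are processed in expected time $\mathcal O(n\log n)$.
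\end{corollary}

\pf Apply Theorem~\ref{thm:binary} to each point and each direction. For the second claim, a vertex of the minorant over $[0,n]$ is a vertex of the minorant over the stretch that contains it. \done

The corollary covers stationary Gaussian ARMA processes and functions of geometrically ergodic Markov chains, whose coefficients decay exponentially \citep{doukhan}. In particular it covers the stationary Ornstein--Uhlenbeck process with added noise that \citet{npfocus} simulate.

\subsection{Extension to Real-Valued and Multivariate Streams}

The parametric versions of FOCuS work with the observations themselves, or with their sufficient statistics. They need faster mixing.

\begin{theorem}\label{thm:general}
Assume (M). If $b>2$, that is if $a>2q/(q-2)$, then $EH_n=\mathcal O(\log^d n)$, and \eqref{eq:law} holds when $d=1$. If $b\le2$, then $EH_n\le n^{1-b/2+o(1)}$.
\end{theorem}

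The order $\log^dn$ is the one attained by i.i.d.\ continuous data \citep{mdfocus}. The bounds on $H_n$ are proved in Appendix~\ref{app:multi}.

Behind \eqref{eq:law} is a more precise statement. For i.i.d.\ continuous data the expected number of edges of length $i\le n$ is exactly $1/i$, by the correspondence with permutations. This law persists on average over each dyadic class. For $\ell$ a power of two, let $N_{\ell,n}$ be the number of edges over $[0,n]$ with length in $(\ell/2,\ell]$. Set
\[
\kappa=\begin{cases}
1/2&\text{for a binary stream with rational mean,}\\
2/3&\text{for a binary stream with irrational mean,}\\
1&\text{otherwise,}
\end{cases}
\]
and take $q=\infty$ for binary streams.

\begin{proposition}\label{prop:edges}
Assume (M) with $d=1$. If $b>2\kappa$, then $\sup_{\ell,n}EN_{\ell,n}<\infty$, and $EN_{\ell,n}\to\log2$ as $\ell\to\infty$ and $n/\ell\to\infty$. If $b\le2\kappa$, then $\max_\ell EN_{\ell,n}\le n^{\kappa-b/2+o(1)}$.
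\end{proposition}

\section{Streams on Which Pruning Fails}\label{sec:sharp}

We now show that none of the critical exponents can be lowered. Write
\[
\chi=\limsup_{n\to\infty}\frac{\log EV_n}{\log n}.
\]

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For every $\theta_0\in(0,1)$ and $0<a<a_*(\theta_0)$ there is a stationary binary stream with mean $\theta_0$, $\beta(k)=\mathcal O(k^{-a})$ and $\chi>0$. If $\theta_0$ is irrational and $1<a<4/3$, there is one with $\chi=2/3-a/2$.
\item[(ii)] For every $q\in(2,\infty]$ and $q/(q-2)<a<2q/(q-2)$ there is a real-valued stream satisfying (M) with $\chi=1-b/2$. The same holds for $H_n$ in every dimension.
\end{enumerate}
\end{theorem}

The idea is easiest to see for bounded data. The mixing rate allows a prescribed pattern of length $L$ to occur with frequency $L^{-1-a}$. The pattern can dig a valley of depth $L$ in the walk, which then holds the minimum for a time $n\approx L^2$. All edges on the valley floor with slope $\mathcal O(1/L)$ survive. The floor can carry about $1$, $L^{1/3}$ or $L$ such edges in the rational, irrational and real-valued cases. Multiplying by $nL^{-1-a}\approx L^{1-a}$ gives the exponents $1$, $4/3$ and $2$. The rest of the section turns this into a proof.

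\subsection{A Renewal Construction}

Let $x_t$ be the stationary version of a concatenation of i.i.d.\ words. There are long words $\omega_j$, $j\ge1$, of length comparable to $L_j$ and probability $\pi_j=j^{-2}L_j^{-1-a}$, where $L_j$ increases rapidly. The remaining probability goes to words of one letter. In the real-valued case these are $\pm1$ with equal probability, and each long word has sum zero. In the binary case they are $0$ and $1$, and each long word has sum in $[0,1)$ after $\theta_0$ is subtracted from its letters. If $L_1$ is large, we can choose the probabilities of $0$ and $1$ so that the stream has mean $\theta_0$. In both cases the centred word sums have mean zero and lie in $[-1,1]$.

The word length is aperiodic, and has a finite moment of order $1+a$. The stationary delay thus has a finite moment of order $a$. For an aperiodic lifetime law with finite mean, finite moments of order $a$ for lifetimes and delays imply the same for the first common renewal time of two independent copies \citep{lindvall}. Coupling the copies at that time gives $\beta(k)=\mathcal O(k^{-a})$.

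We will choose integers $n_j$ and depths $D_j\to\infty$, both functions of $L_j$, with
\begin{equation}\label{eq:word}
n_j\le D_j^2/1000,\qquad L_j=o(n_j),\qquad n_j\pi_j\to0.
\end{equation}
We let $L_j$ grow so fast that $j=n_j^{o(1)}$, that $n_j\sum_{l>j}\pi_l\to0$, and that the walks of single letters and of $\omega_1,\dots,\omega_{j-1}$ have oscillation at most $D_j/8$.

\begin{lemma}\label{lem:valley}
Suppose that the centred walk of $\omega_j$, started at zero, has $F_j$ edges with endpoints at height at most $-D_j$ and with $|\lambda_e|\le D_j/(2n_j)$. Then $EV_{n_j}\ge c\,n_j\pi_jF_j$ for some $c>0$ and all large $j$.
\end{lemma}

\pf Write $n=n_j$ and $D=D_j$, and let $\mu$ be the mean word length. Condition on a word starting at time 1, which has probability $1/\mu$. For $i\le n/(8\mu)$ consider the following event. Word $i$ is $\omega_j$, and the words before it have total length at most $n/2$. None of the other words among the first $n$ is an $\omega_l$ with $l\ge j$, and the partial sums of their centred sums stay in $[-D/8,D/8]$.

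By the inequalities of Markov and Kolmogorov, this event has probability at least
\[
\pi_j\{1-1/4-o(1)-64n/D^2\}\ge\pi_j/2.
\]
The events are disjoint for different $i$. On each of them, word $i$ lies inside $[0,n]$ and starts at height at most $D/8$. The lines through its $F_j$ edges are therefore at most $-3D/8$ throughout $[0,n]$. Outside word $i$ the walk is at least $-D/4$. So all $F_j$ edges are edges over $[0,n]$. \done

\subsection{Choice of the Words}

\noindent{\bf Proof of Theorem~\ref{thm:sharp}.} The upper bounds on $\chi$ come from Theorems~\ref{thm:binary} and~\ref{thm:general}. For the lower bounds we drop the index $j$ from $L,D,n,\pi$ and $F$.

\emph{Real-valued streams.} Let $v=L^{a/q}$, $D=Lv=L^{a/b}$ and $n=\lfloor D^2/1000\rfloor$. The word consists of $L$ copies of $-v$, then $L$ strictly increasing numbers in $[-1/n,1/n]$ with sum zero, then $L$ copies of $v$. The stream is bounded if $q=\infty$, and otherwise $E|x_0|^q<\infty$ because $\pi Lv^q=j^{-2}$. The long-run variance is positive, by the central limit theorem for regenerative processes and Fatou's lemma. Condition \eqref{eq:word} holds because $a>q/(q-2)$ is equivalent to $2a/b<1+a$. Lemma~\ref{lem:valley} applies with $F=L$, and $n\pi F\asymp j^{-2}n^{1-b/2}$.

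For $d>1$, append independent coordinates of i.i.d.\ signs. Every vertex of the planar hull is the projection of a vertex of the full hull.

\emph{Binary streams.} Take integer pairs $(k_i,y_i)$ whose ratios $y_i/k_i\in(0,1)$ are distinct and listed in increasing order. Suppose that $\sum k_i=\mathcal O(L)$ and $\sum|y_i-\theta_0k_i|\le L$. The word starts with $\lceil2L/\theta_0\rceil$ zeros. For each $i$ it continues with $y_i$ ones followed by $k_i-y_i$ zeros. It ends with just enough ones to make its centred sum nonnegative. Each of the middle strings lies above its chord. The chords are therefore edges, with slopes $y_i/k_i-\theta_0$ and endpoints at height at most $-L$. We take $D=L$.

Let $\theta_0$ be irrational and $1<a<4/3$. Take consecutive convergents $P'/Q'$ and $P/Q$ of $\theta_0$, with $Q'<Q$. Then $|PQ'-P'Q|=1$, and both $|Q\theta_0-P|$ and $|Q'\theta_0-P'|$ are less than $1/Q$. Put $L=Q^2$ and $n=\lfloor L^2/1000\rfloor$, and use the pairs
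\[
u(Q,P)+u'(Q',P'),\qquad 1\le u'\le u\le Q^{1/3},\quad\gcd(u,u')=1 .
\]
There are $F\asymp L^{1/3}$ of them, with distinct ratios and total length at most $2L$. Each has $|\lambda_e|\le(2u/Q)/(uQ)=2/L$. Lemma~\ref{lem:valley} applies, and $n\pi F\asymp j^{-2}L^{4/3-a}\asymp j^{-2}n^{2/3-a/2}$. Any of these streams also serves for $a\le1$.

Finally let $\theta_0=P/Q$ and $a<1$. Put $n=\lfloor L^{1+a}\rfloor$ and $c=\min(a,1-a)$, and use the pairs $(uQ,uP+1)$ for integers $u\in[L^a,L^a+L^c]$. Their total length is $\mathcal O(L)$, and their slopes $1/(uQ)$ are distinct and at most $L/(2n)$. Now $n\pi F\asymp j^{-2}n^{c/(1+a)}$. \done

\section{Remarks and Conclusions}\label{sec:end}

The logarithmic cost of functional pruning does not depend on exchangeability. It holds up to a critical mixing rate, with no change to the algorithms and no model for the dependence. For NP-FOCuS the relevant exponent in practice is $4/3$, since a quantile estimated from a continuous distribution will typically have an irrational level. As $V_n$ is also the number of constant pieces in the isotonic regression of $x_1,\dots,x_n$, the results describe that estimator under stationary noise as well.

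Some questions are left open. At $a=4/3$ for irrational levels, and at $b=2$, we obtain only $n^{o(1)}$. We do not treat $a=1$ for rational levels. The lower bounds hold along subsequences, and the upper bounds are not claimed to be uniform in $\theta_0$. For $d\ge2$ we have not identified the leading constant. Lastly, our results concern time and memory. Dependence also affects false alarms, and detection thresholds must still be calibrated for it.

\appendix
\section{Proofs}

We assume (M) throughout, and all sums of observations are centred. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $2<r<q$ and $\sum_kk^{r/2-1}\beta(k)^{1-r/q}<\infty$, then $\|\osc([0,m])\|_r=\mathcal O(\sqrt m)$. This is the moment bound of \citet{yokoyama} combined with the maximal inequality of \citet{moricz}. As $a(1-2/q)>1$, we can fix such an $r\le3$, depending only on $a$ and $q$.
\item[(F2)] For $d=1$, the rescaled walk converges weakly to a nonzero multiple of Brownian motion, in the uniform topology on compact intervals \citep{oy}.
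\item[(F3)] Let the law of $(X,Y)$ be within $\delta$ in total variation of $P_X\otimes\mu$. Then some function $Y'$ of $X$, $Y$ and an independent uniform variable has law $\mu$, is independent of $X$, and satisfies $P(Y\ne Y')\le\delta$. This is maximal coupling conditionally on $X$, as in \citet{berbee}.
\end{enumerate}
By induction, the joint law of $k$ blocks of observations, separated by gaps of at least $g$, is within $(k-1)\beta(g)$ of the product of their laws.

Fix a small $\varepsilon>0$ and put
\[
\gamma=\tfrac12-\varepsilon,\qquad\eta=\frac{2r\varepsilon}{r-2}.
\]
The scale $m$ always runs over powers of two with $m\ge m_*$. Here $m_*$ is a large power of two, in particular so large that $\sum_{m\ge m_*}m^{-\varepsilon}\le1$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\varepsilon$ and on the law of the stream, but not on $m_*$. In an exponent $C\varepsilon$, the constant $C$ depends only on $a$ and $q$.

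\subsection{Decoupling the Stream at Every Scale}

For a dyadic interval $I=[im,(i+1)m)$, let $I^+$ be its dyadic parent, and set
\[
K(I)=[(i-1)m,(i+2)m],\qquad K^\circ(I)=[(i-\tfrac12)m,(i+\tfrac32)m].
\]
The \emph{ring} of $I$ consists of the two closed intervals, of lengths $m$ and $2m$, that extend $K(I)$ to $K(I^+)$. Divide it into equal \emph{cells}, whose length is the power of two in $[m^{1-\eta},2m^{1-\eta})$. There are at most $3m^\eta$ cells. Discard the first and last $g=\lfloor m^{(\gamma-\eta)b/a}\rfloor$ observations of each cell, and call the sum of the others its \emph{core sum}.

By (F3) there is a vector $Y(I)$ of independent copies of the core sums, independent of the data of $K(I)$, that equals the vector of core sums except with probability $\lesssim m^\eta\beta(g)$. We use a separate uniform variable for each $I$, and the same construction for all $I$ with the same $m$ and the same parity of $i$.

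Call the ring \emph{faulty} if this coupling fails, or if the norms of the discarded centred observations sum to more than $C_0m^\gamma$, where $C_0=6\|x_0-Ex_0\|_q$. The second event is impossible if $q=\infty$. Otherwise, by the inequalities of Minkowski and Markov, its probability is at most $(g/m^{\gamma-\eta})^q\le m^{-(\gamma-\eta)b}$. Thus
\begin{equation}\label{eq:faulty}
P(\text{the ring of $I$ is faulty})\lesssim m^{\eta-(\gamma-\eta)b}\le m^{-b/2+C\varepsilon}.
\end{equation}

Let $O(I)$ be the sum of the oscillations of $S$ on the two sides of the ring. Let $O^*(I)$ be the same quantity for the partial sums of $Y(I)$. By (F1) and the Marcinkiewicz--Zygmund and Doob inequalities,
\begin{equation}\label{eq:O}
\|O(I)\|_r+\|O^*(I)\|_r\lesssim\sqrt m .
\end{equation}
Put $G(I)=O(I)+O^*(I)$. The ring is \emph{bad} if it is faulty or if $G(I)>m^{1/2+\eta}$. Define
\[
h(I)=m^\varepsilon\{G(I)+m^{1/2+\eta}\}\,\ind(\text{the ring of $I$ is bad}),\qquad h_0(I)=\osc(K(I))+\sqrt m .
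\]

The rings of $I,I^+,I^{++},\dots$ tile the complement of $K(I)$. Let $W^+_i(I)$ be the sum of the $Y$-variables of the first $i$ cells to the right of $K(I)$. Let $W^-_i(I)$ be minus the corresponding sum to the left. Let $\mathcal G(I)$ be generated by the data of $K(I)$ and the uniform variables of intervals shorter than $I$. Then $Y(I)$ is independent of $\mathcal G(I)$, while $Y(I)$ and $h(I)$ are $\mathcal G(I^+)$-measurable. By induction over the rings, the two walks $W^\pm(I)$ have independent increments, and are independent of each other and of $\mathcal G(I)$.

Given $s\in I$ and a side, let $t_0<t_1<\cdots$ be the distances from $s$ to the cell boundaries on that side. Then $m\le t_0\le2m$, $t_i\le2t_{i-1}$ and $t_i-t_{i-1}\asymp t_i^{1-\eta}$. With $C_1=C_0/(1-2^{-\gamma})$, we say that $(I,h)$ \emph{covers} $s$ if, on both sides,
\begin{equation}\label{eq:cover}
|S_{s\pm t_i}-S_s-W_i^\pm(I)|\le3h+C_1t_i^\gamma\qquad\text{whenever }s\pm t_i\in[0,n].
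\end{equation}
Let $\mathcal B(I)$ be the event that the ring of $I$ is bad and $\osc(K(I))\le2h(I)$.

\begin{lemma}\label{lem:cover}
Let $s\in[0,n]$ and $m_0\ge m_*$, and let $I_j$ be the dyadic interval of length $m_j=2^jm_0$ containing $s$. Either $(I_0,h_0(I_0))$ covers $s$, or there is a $j$ with $m_j\le n$ such that $\mathcal B(I_j)$ occurs and $(I_{j+1},h(I_j))$ covers $s$.
\end{lemma}

\pf Rings with $m_j>n$ do not meet $[0,n]$. Let $h$ be the largest of $h_0(I_0)$ and the $h(I_j)$ with $m_j\le n$. A bad ring contributes at most $G(I_j)\le m_j^{-\varepsilon}h$ to the left side of \eqref{eq:cover}, so all bad rings together contribute at most $h$. Any other ring contributes at most $C_0m_j^\gamma$, and only when $t_i\ge m_j$. These contributions total at most $C_1t_i^\gamma$.

If $h=h_0(I_0)$, then $\osc(K(I_0))\le h$ and the first alternative holds. Otherwise $h=h(I_j)\ge m_j^{1/2+\eta+\varepsilon}$ for some bad ring. For every $l\le j$ we then have $O(I_l)\le m_l^{-\varepsilon}h$, whether or not that ring is bad. Hence $\osc(K(I_{j+1}))\le h_0(I_0)+\sum_{l\le j}O(I_l)\le2h$, and the second alternative holds. \done

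In the second alternative $h(I_j)\ge\sqrt{m_{j+1}}$, provided $m_*$ is large. So the next lemma applies in both.

\subsection{Survival of the Decoupled Walks}

Fix $I$ of length $m$, a point $s\in I$, and one of the walks $W=W^\pm(I)$. Fix also a unit vector $v$ and numbers $h\ge\sqrt m$ and $\rho\ge0$. Let $T(\lambda)$ be the first $t_i$ at which
\[
X_i=\langle v,W_i\rangle+\rho|W_i|+\lambda t_i+3h+C_1t_i^\gamma
\]
is negative. It is nondecreasing in $\lambda$. The term $\rho|W_i|$ is needed only in Appendix~\ref{app:multi}. Put
\[
w_m(\lambda,h)=m+\min(h^2,h/|\lambda|).
\]

\begin{lemma}\label{lem:survive}
There are $c_0,C>0$ such that, if $m_*$ is large and $\rho\le c_0/\log(n+2)$, then for $\lambda\ge0$ and $0<u\le n$,
\begin{align}
P(T(\lambda)>u)&\lesssim f_+(u):=\min\{1,h(\lambda+u^{-1/2})\},\label{eq:up}\\
P(T(-\lambda)>u)&\lesssim f_-(u):=\ind\{u\le Cw_m(\lambda,h)\}+\frac{h}{\sqrt u\,(1+\lambda^2u)}.\label{eq:down}
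\end{align}
\end{lemma}

\pf We compare the survival probability with the mean of the killed walk, a device used for moving boundaries by \citet{dsw}. Let $\nu$ be the first $i$ with $X_i<0$, and let $Y_i=W_i-W_{i-1}$. Take $k$ with $t_k\le n$ and $\lambda\sqrt{t_k}\le c_0$, and put
\[
\Pi=\max_{i\le k}\sqrt{t_i}\,P(\nu>i).
\]
As $\nu\ge1$, we have $\Pi\ge\sqrt{t_0}\ge\sqrt m$. We claim that $\Pi\lesssim h$.

For $i\le k$, optional stopping and the bound $X_\nu\ge-2|Y_\nu|$ give
\[
E[X_i;\nu>i]\le3h+\lambda Et_{\nu\wedge i}+C_1Et_{\nu\wedge i}^\gamma+\rho E|W_{\nu\wedge i}|+2E[|Y_\nu|;\nu\le i].
\]
Now $P(t_{\nu\wedge i}>y)\le\min(1,2\Pi/\sqrt y)$, and this probability is zero for $y\ge t_k$. Hence
\begin{equation}\label{eq:stopped}
Et_{\nu\wedge i}\lesssim\Pi\sqrt{t_k},\qquad Et_{\nu\wedge i}^\gamma\lesssim\Pi^{2\gamma}\le\Pi m^{-\varepsilon}.
\end{equation}
The stopped walk enters the ring of scale $m'$ with probability $\lesssim\Pi/\sqrt{m'}$. Its increment there has conditional $L^2$ norm $\lesssim\sqrt{m'}$. Summing over rings gives $E|W_{\nu\wedge i}|\lesssim\Pi\log(n+2)$. Next,
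\[
E[|Y_\nu|;\nu\le i]\le Et_{\nu\wedge i}^\gamma+\sum_{l\le i}P(\nu>l-1)\,t_l^{-\gamma(r-1)}E|Y_l|^r .
\]
By (F1) and the choice of $\eta$, the ring of scale $m'$ contributes to this sum at most a constant times
\[
\Pi\,(m')^{\eta-1/2-\gamma(r-1)+r(1-\eta)/2}=\Pi\,(m')^{-\varepsilon}.
\]
Altogether,
\begin{equation}\label{eq:mean}
E[X_i;\nu>i]\lesssim h+(c_0+m^{-\varepsilon})\Pi .
\end{equation}

If $t_i\le4t_0$, then $\sqrt{t_i}\,P(\nu>i)\le3h$. Otherwise let $i'$ be the largest index with $t_{i'}\le t_i/2$, so that $t_{i'}\ge t_i/4$. Put $\Delta=W_i-W_{i'}$. Given the walk up to $i'$, the variable $X_i$ is within $\rho|\Delta|$ of a constant plus $\langle v,\Delta\rangle$. By (M) and (F1), $\langle v,\Delta\rangle$ is a sum of $\asymp t_i^\eta$ independent terms, each with $L^2$ and $L^r$ norms $\asymp t_i^{(1-\eta)/2}$. The Berry--Esseen and Chebyshev inequalities give, for $c>0$,
\[
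P(0\le X_i\le c\sqrt{t_i}\mid W_0,\dots,W_{i'})\lesssim c+m^{-\eta(r/2-1)}+\rho^2/c^2 .
\]
Fix $c$ small. For small $c_0$ and large $m_*$ this probability is at most $1/4$. By Markov's inequality,
\[
\sqrt{t_i}\,P(\nu>i)\le c^{-1}E[X_i;\nu>i]+\tfrac14\sqrt{t_i}\,P(\nu>i')\le c^{-1}E[X_i;\nu>i]+\Pi/2 .
\]
With \eqref{eq:mean}, and after decreasing $c_0$ and increasing $m_*$, this proves $\Pi\lesssim h$.

It follows that $P(T(\lambda)>u)\lesssim h/\sqrt u$ when $\lambda\sqrt u\le c_0$, the case $u<t_0$ being trivial. For larger $u$, apply this bound at $c_0^2/\lambda^2$. This proves \eqref{eq:up}.

For \eqref{eq:down}, let $C$ be large and suppose that $u>Cw_m(\lambda,h)$. If $\lambda^2u\le C$, use $T(-\lambda)\le T(0)$ and \eqref{eq:up}. Otherwise $\lambda u\ge Ch$ and $\lambda u\ge\sqrt C\,u^\gamma$. Let $k$ be the largest index with $t_k\le u$, so that $t_k>u/2$, and let $\nu$ be the stopping index for drift zero. On $\{T(-\lambda)>u\}$ we have $\nu>k$ and
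\[
2|W_k|\ge\lambda u/2-3h-C_1u^\gamma\ge\lambda u/4 .
\]
By \eqref{eq:stopped}, $E|W_{\nu\wedge k}|^2\lesssim Et_{\nu\wedge k}\lesssim h\sqrt u$. Chebyshev's inequality now gives the bound $h\lambda^{-2}u^{-3/2}$, up to a constant. \done

\subsection{The Upper Bounds in Proposition~\ref{prop:edges}}\label{app:upper}

Let $d=1$, $v=1$, $\rho=0$ and $m_0=\max(2\ell,m_*)$. For $I$ of length $m\ge m_0$ meeting $[0,n]$, let $\mathcal E(I)$ be the set of edges over $K^\circ(I)\cap[0,n]$ that start in $I$ and have length in $(\ell/2,\ell]$. It is determined by the data of $K^\circ(I)$, and contains every edge counted by $N_{\ell,n}$ that starts in $I$. By stationarity,
\begin{equation}\label{eq:self}
E\#\mathcal E(I)\le\bar N:=\max_{n'\le n}EN_{\ell,n'}<\infty .
\end{equation}

\paragraph{Step 1: summing over positions.} Suppose that an edge over $[0,n]$ starts at $s\in I$ and has slope $\lambda$. Then $S_t-S_s\ge\lambda(t-s)$ on $[0,n]$. If $(I,h)$ or $(I^+,h)$ covers $s$, the corresponding left and right walks satisfy
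\begin{equation}\label{eq:both}
T^-(\lambda)>s,\qquad T^+(-\lambda)>n-s .
\end{equation}
Call $I=[im,(i+1)m)$ \emph{interior} if $K(I)\subset[0,n]$. In that case $s\ge im$ and $n-s\ge i'm$, where $i\ge1$ and $i'=\lfloor n/m\rfloor-i-1\ge1$. For fixed $\lambda<0$ and $h$, Lemma~\ref{lem:survive} bounds the probability of \eqref{eq:both} by
\[
\psi_I(\lambda,h)=\min\{1,Cf_-(im)f_+(i'm)\},
\]
with $f_\pm$ taken at $|\lambda|$. For $\lambda\ge0$, exchange $i$ and $i'$. At most three intervals of each length meet $[0,n]$ and are not interior. For these put $\psi_I=1$.

We have $m\sum_{i\ge1}(im)^{-1/2}(1+\lambda^2im)^{-1}\le\pi/|\lambda|$ and $\sum_i(ii')^{-1/2}\lesssim1$. So the second term of $f_-$ contributes $\lesssim h/|\lambda|$ to $m\sum_I\psi_I$ if we use $f_+\le1$, and $\lesssim h^2$ if we use the other bound on $f_+$. The first term contributes $\lesssim w_m(\lambda,h)$. Therefore
\begin{equation}\label{eq:positions}
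\sum_{I\text{ interior},\ |I|=m}\psi_I(\lambda,h)\lesssim\frac{w_m(\lambda,h)\wedge n}{m}.
\end{equation}

Apply Lemma~\ref{lem:cover} to the left endpoint of each edge. Conditioning on $\mathcal G(I)$ in its first alternative, and on $\mathcal G(I^+)$ in its second, gives
\begin{equation}\label{eq:master}
EN_{\ell,n}\le\sum_{|I|=m_0}E\sum_{e\in\mathcal E(I)}\psi_I(\lambda_e,h_0(I))+\sum_{m_0\le m\le n}R_m,
\end{equation}
where
\[
R_m=\sum_{|I|=m}E\Big[\sum_{e\in\mathcal E(I)}\psi_I(\lambda_e,h(I));\ \mathcal B(I)\Big].
\]
For interior $I$, the joint law of the slopes in $\mathcal E(I)$, $h_0(I)$, $h(I)$ and $\ind(\mathcal B(I))$ depends only on $m$ and the parity of $i$. We may thus apply \eqref{eq:positions} inside the expectation. When $|I|=m_0$ we have $\#\mathcal E(I)\lesssim m_*$ and $Eh_0(I)^2\lesssim m_0$, so the first sum in \eqref{eq:master} is $\lesssim m_*$. Similarly,
\begin{equation}\label{eq:R}
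R_m\lesssim\max_{|I|=m}\frac1mE\Big[\sum_{e\in\mathcal E(I)}w_m(\lambda_e,h(I))\wedge n;\ \mathcal B(I)\Big].
\end{equation}
This bound also accounts for the intervals that are not interior, because $w_m\wedge n\ge m$. We now fix $I$, drop it from the notation, and split the expectation according to the size of $G$.

\paragraph{Step 2: bad rings with $G\le m^{1/2+\eta}$.} Such a ring is faulty, and $h\le2m^{1/2+\eta+\varepsilon}$. Hence $w_m(\lambda_e,h)\lesssim m^{1+C\varepsilon}$. On $\mathcal B$ we also have $\#\mathcal E\lesssim m^{\kappa+C\varepsilon}$. This is trivial for $\kappa=1$. It follows from Lemma~\ref{lem:lattice}(i) with $y=1$ for $\kappa=2/3$, and from Lemma~\ref{lem:lattice}(ii) and $\osc(K)\le2h$ for $\kappa=1/2$. By \eqref{eq:faulty}, the contribution to \eqref{eq:R} is $\lesssim m^{\kappa-b/2+C\varepsilon}$.

\paragraph{Step 3: bad rings with $G>m^{1/2+\eta}$.} Now $h\le4m^\varepsilon\max(O,O^*)$, and this maximum exceeds $m^{1/2+\eta}/2$. Put
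\[
\Phi(y)=\ind(y>m^{1/2+\eta}/2)\sum_{e\in\mathcal E}w_m(\lambda_e,y)\wedge n .
\]
As $w_m(\lambda,cy)\le c^2w_m(\lambda,y)$ for $c\ge1$, the contribution to \eqref{eq:R} is $\lesssim m^{2\varepsilon-1}E[\Phi(O)+\Phi(O^*)]$.

Let $Z\ge0$ be independent of the data of $K^\circ$, with $\|Z\|_r\lesssim\sqrt m$. By \eqref{eq:self},
\begin{equation}\label{eq:indep}
E\Phi(Z)\lesssim\bar N\,E[Z^2;Z>m^{1/2+\eta}/2]\lesssim\bar Nm^{1-\eta(r-2)}\le\bar Nm^{1-3\varepsilon}.
\end{equation}
By \eqref{eq:O} this applies to $O^*$. The two sides of the ring are at distance $m/2$ from $K^\circ$. Comparing with the product law of these three blocks, (F3) gives a copy $O'$ of $O$, independent of the data of $K^\circ$, with $P(O\ne O')\le3\beta(m/2)\lesssim m^{-a}$. The bound \eqref{eq:indep} applies to $O'$ too. We claim that the remainder satisfies
\begin{equation}\label{eq:rem}
E[\Phi(O);O\ne O']\lesssim m^{1-a}\Lambda^\kappa,
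\end{equation}
where $\Lambda=\min(n,m^{2a/b})$, except that $\Lambda=m^2$ when $\kappa=1/2$.

If $\kappa=1$, then $\Phi(O)\lesssim m\min(n,O^2)$ and $\|O\|_q\lesssim m$. H\"older's inequality gives
\[
E[O^2;O\ne O']\lesssim m^{2-a(1-2/q)}=m^{2a/b-a},
\]
and \eqref{eq:rem} follows. For binary data, $O\le3m$ and $|\lambda_e|\le1$, so $\Phi(O)\lesssim\sum_e\min(\Lambda,m/|\lambda_e|)$. If $\kappa=2/3$, Lemma~\ref{lem:lattice}(i) bounds this sum by
\[
\int_0^\Lambda\#\{e:|\lambda_e|\le m/y\}\,dy\lesssim\Lambda+m\Lambda^{2/3}\lesssim m\Lambda^{2/3}.
\]
If $\kappa=1/2$, Lemma~\ref{lem:lattice}(ii) bounds it by $m^2+Qm\sum_e|e|\lesssim m^2=m\Lambda^{1/2}$. This proves \eqref{eq:rem}.

\paragraph{Step 4: closing the estimate.} Steps 2 and 3 give
\begin{equation}\label{eq:Rfinal}
R_m\lesssim m^{-\varepsilon}\bar N+\delta_m,\qquad\delta_m:=m^{\kappa-b/2+C\varepsilon}+m^{2\varepsilon-a}\Lambda^\kappa .
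\end{equation}
These bounds are nondecreasing in $n$. Using \eqref{eq:master} for every $n'\le n$, we obtain
\[
\bar N\lesssim m_*+\bar N\sum_{m\ge m_*}m^{-\varepsilon}+\sum_{m_*\le m\le n}\delta_m .
\]
Fix $m_*$ so large that the middle term is absorbed by the left side.

If $b>2\kappa$, then $m^{-a}\Lambda^\kappa\le m^{-a(1-2\kappa/b)}$. For small $\varepsilon$, $\delta_m$ is then bounded by a multiple of a negative power of $m$. So $\bar N$ is bounded uniformly in $\ell$ and $n$, and
\begin{equation}\label{eq:ringsmall}
\sup_n\sum_{m_0\le m\le n}R_m\longrightarrow0\qquad\text{as }\ell\to\infty .
\end{equation}
The case $b\le2\kappa$ arises under (M) only for $\kappa\ge2/3$. Then $\Lambda^\kappa\le n^{\kappa-b/2}m^a$, so $\bar N=\mathcal O(n^{\kappa-b/2+C\varepsilon})$ uniformly in $\ell$, and $\varepsilon$ is arbitrary.

Finally, $V_n=\sum_{\ell<2n}N_{\ell,n}$ has $\log_2n+\mathcal O(1)$ terms. With Lemma~\ref{lem:var}, this proves the last claim of Theorem~\ref{thm:binary}. \done

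\subsection{The Limits in Proposition~\ref{prop:edges} and Equation~\eqref{eq:law}}\label{app:limit}

Let $d=1$ and $b>2\kappa$, and let $\ell\to\infty$ with $n/\ell\to\infty$, so that $m_0=2\ell$. In this section we count only edges with length in $(\ell/2,\ell]$.

\paragraph{Step 1: edges far from the ends.} We show that the expected number of edges whose midpoint is further than $A\ell$ from both $0$ and $n$ has a limit superior that tends to zero as $A\to\infty$. By \eqref{eq:ringsmall}, only the first sum in \eqref{eq:master} matters. For $A\ge8$ it can be restricted to interior $I$ with $im_0\ge A\ell/2$ and $i'm_0\ge A\ell/2$. Each $\mathcal E(I)$ has at most five elements.

Fix $D>1$. Suppose that $h\le D\sqrt\ell$ and $|\lambda|\ge1/(D\sqrt\ell)$. For $A$ large in terms of $D$ the indicator in $f_-$ vanishes, and the restricted sum of $\psi_I(\lambda,h)$ is
\[
\lesssim\ell^{-1}h\lambda^{-2}(A\ell)^{-1/2}\le D^3A^{-1/2}.
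\]
For all other $(\lambda,h)$ it is $\lesssim h^2/\ell$ by \eqref{eq:positions}. The variables $h_0(I)^2/\ell$ are uniformly integrable by (F1). So it suffices to show that the following event has small probability for large $D$ and $\ell$: either $h_0(I)>D\sqrt\ell$, or some $e\in\mathcal E(I)$ has $|\lambda_e|<1/(D\sqrt\ell)$.

The first possibility is handled by (F1). In the second, the walk is within $4\sqrt\ell/D$ of its minimum over $K^\circ(I)$ at both endpoints of $e$, which are at least $\ell/2$ apart. By (F2), and because Brownian motion has a unique minimiser, the limit superior of this probability tends to zero as $D\to\infty$.

\paragraph{Step 2: edges near an end.} Fix $A$, and let $B$ be a large integer. Let $Z_\ell\le2A+1$ be the number of edges over $[0,B\ell]$ with midpoint in $[0,A\ell]$. It counts every edge over $[0,n]$ with such a midpoint. For the converse, put $y=B^{1/8}\sqrt\ell$ and $\lambda=B^{-3/8}/\sqrt\ell$, and consider the events
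\[
\osc([0,\lceil A+1\rceil\ell])\le y,\qquad\min_{0\le t\le\sqrt B\ell}S_t\le-2y,\qquad|S_t|<\lambda t/4\ \text{ for all }t\ge B\ell .
\]
The first two have probability tending to one as $\ell\to\infty$ and then $B\to\infty$, by (F2). The third fails with probability $\lesssim B^{-1/4}$, by (F1) and Chebyshev's inequality on dyadic ranges of $t$.

On these events, an edge counted by $Z_\ell$ has slope at most $-y/(\sqrt B\ell)=-\lambda$. At $t\ge B\ell$ its line is at most $y-\lambda(t-A\ell)\le-\lambda t/4<S_t$. It is thus an edge over $[0,n]$. Time reversal preserves (M), so the edges near $n$ are approximated in the same way by a count $Z'_\ell$. With Step 1, we conclude that
\begin{equation}\label{eq:approx}
\limsup E|N_{\ell,n}-Z_\ell-Z'_\ell|\quad\text{is arbitrarily small if $A$, and then $B$, is large.}
\end{equation}

\paragraph{Step 3: the mean.} The convex minorant of Brownian motion on $[0,B]$ is almost surely piecewise affine, with vertices accumulating exactly at $0$ and $B$. The path is strictly above it inside each edge, and no edge has length exactly $1/2$ or $1$ \citep{groeneboom,pub}. By avoiding countably many values of $A$, we can also ensure for all integers $B$ that almost surely no midpoint equals $A$.

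Suppose that continuous paths converge uniformly to such a path. Their minorants then converge uniformly too. Eventually they are not affine near any given vertex of the limit. They are eventually affine on any compact interval inside an edge, since they do not touch their paths there. So the functional that defines $Z_\ell$ is almost surely continuous at Brownian motion.

By (F2), $EZ_\ell$ and $EZ'_\ell$ converge to a limit that depends only on $A$ and $B$. By \eqref{eq:approx}, $EN_{\ell,n}$ differs by $o(1)$ from its value for i.i.d.\ uniform data. That value is $\sum_{\ell/2<i\le\ell}1/i$, which tends to $\log2$. This completes the proof of Proposition~\ref{prop:edges}. Summing over $\ell$ gives $EV_n\sim\log n$.

\paragraph{Step 4: concentration.} By \eqref{eq:approx} and the uniform bound on $EN_{\ell,n}$, the $L^1$ distance from $V_n$ to $\sum_{\ell\le n/B}(Z_\ell+Z'_\ell)$ is eventually at most an arbitrarily small multiple of $\log n$. It remains to show that the sums of the $Z_\ell$ and of the $Z'_\ell$ have variance $o(\log^2n)$ for fixed $A$ and $B$.

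Let $\ell'/\ell\to\infty$, and replace the first $\lceil\sqrt{\ell\ell'}\rceil$ increments of $S$ by zero. By (F1) this changes the path by $o_P(\sqrt{\ell'})$. By the continuity in Step 3, it leaves the integer $Z_{\ell'}$ unchanged with probability tending to one. The modified variable and $Z_\ell$ depend on observations at lag at least $\sqrt{\ell\ell'}-B\ell\to\infty$. Both are bounded, so $\mathrm{Cov}(Z_\ell,Z_{\ell'})\to0$. This gives the variance bound, and the same argument applies to $Z'_\ell$. Hence \eqref{eq:law} holds in Theorems~\ref{thm:binary} and~\ref{thm:general}. \done

\subsection{The Multivariate Bounds in Theorem~\ref{thm:general}}\label{app:multi}

Write $g_n=\log(n+2)$ and $\rho=c_0/g_n$. Fix a $\rho$-net of the unit sphere of $\mathbb R^d$ with $\lesssim g_n^{d-1}$ points. If $0<s<n$ indexes a vertex of the hull, there are a unit vector $v'$ and a real $\lambda$ with
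\[
\langle v',S_t-S_s\rangle\ge\lambda(t-s)\qquad\text{for all }t\in[0,n].
\]
For the nearest net point $v$ we have $\langle v',W\rangle\le\langle v,W\rangle+\rho|W|$. So if $s$ is covered, \eqref{eq:both} holds for some $v$ in the net and some $\lambda$.

Fix $v$ and $h$. Put $k=\min(s,n-s)$, and suppose that $k$ exceeds a large multiple of $h^2$. The indicator in \eqref{eq:down} then vanishes at $u=k$. By monotonicity in $\lambda$ and Lemma~\ref{lem:survive}, \eqref{eq:both} holds for some $|\lambda|\le k^{-1/2}$ with probability $\lesssim h^2/k$. For $j\ge0$, it holds for some $\lambda$ with $2^j\le|\lambda|\sqrt k<2^{j+1}$ with probability
\[
\lesssim\frac{2^jh}{\sqrt k}\cdot\frac{4^{-j}h}{\sqrt k}=2^{-j}\frac{h^2}k .
\]
Summing over $j$ and over the net gives $\lesssim g_n^{d-1}h^2/k$. This bound is trivially valid for smaller $k$ as well. For interior $I$ we can therefore replace $\psi_I(\lambda,h)$ by
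\[
\psi_I(h)=\min\Big\{1,\frac{Cg_n^{d-1}h^2}{m\min(i,i')}\Big\},\qquad\text{which satisfies}\quad\sum_I\psi_I(h)\lesssim g_n^d\,\frac{h^2\wedge n}{m}.
\]

Now take $m_0=m_*$. Let $\mathcal E(I)$ be the set of $s\in I$ that index vertices of the hull of the walk over $K^\circ(I)\cap[0,n]$. It contains every vertex of the full hull with index in $I$, and
\[
\#\mathcal E(I)\le m,\qquad E\#\mathcal E(I)\le g_{2m}^d\bar H,\qquad\text{where }\bar H=\max_{n'\le n}EH_{n'}/g_{n'}^d .
\]
The derivation of \eqref{eq:master} and \eqref{eq:R} applies to $H_n$, with $w_m$ replaced by $m+h^2$ and an extra factor $g_n^d$. For $\kappa=1$, Steps 2 and 3 of Appendix~\ref{app:upper} used only $w_m\le m+h^2$, $\#\mathcal E\le m$ and the bound on $E\#\mathcal E$. With $\delta_m$ as in \eqref{eq:Rfinal} for $\kappa=1$, they give
\[
\bar H\lesssim m_*+\bar H\sum_{m\ge m_*}m^{-\varepsilon}g_{2m}^d+\sum_{m_*\le m\le n}\delta_m .
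\]
For large $m_*$ the middle term is absorbed. Thus $\bar H=\mathcal O(1)$ if $b>2$ and $\varepsilon$ is small, while $\bar H=\mathcal O(n^{1-b/2+C\varepsilon})$ for every small $\varepsilon$ if $b\le2$. \done

\end{document}
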